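# A Short Proof of the Samer–Szeider Theorem on #SAT and Incidence Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samer and Szeider showed that the satisfying assignments of a CNF formula can be counted in time $\mathcal{O}(4^k\,k\,l\,N)$, given a nice tree-decomposition of its incidence graph with width $k$ and $N$ nodes. Here $l$ is the maximum clause size, and arithmetic has unit cost. We prove the same bound for arbitrary tree-decompositions, using one table operation and one invariant. The proof needs no case analysis over node types, no inclusion–exclusion, and no transformation of the formula.

## 1 Introduction

The problem #SAT asks how many truth assignments satisfy a given formula in conjunctive normal form (CNF). It is #P-complete [13], but it becomes tractable when variables and clauses interact in a tree-like way. This interaction is recorded by the *incidence graph*, which links every clause to its variables.

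Samer and Szeider [9, Theorem 1] (see also [10]) solve #SAT in time $\mathcal{O}(4^k\,k\,l\,N)$ with unit-cost arithmetic, where $l$ is the maximum clause size and a nice tree-decomposition of the incidence graph with width $k$ and $N$ nodes is given. They define table entries as numbers of partial assignments below a node. They then prove and analyze recurrences for six kinds of nodes: leaves, joins, and nodes that introduce or forget a variable or a clause.

In this paper we give a simpler proof. We write a table row as a *set* of true literals and satisfied clauses. The satisfying assignments then correspond to the ways of picking one row at each node so that the *union* of the picked rows contains all clauses and no two complementary literals. Since only the union matters, two tables can be replaced by the table of their pairwise unions. We use this to merge leaves into their neighbors until one node is left. We never have to describe what an intermediate table counts, and the decomposition need not be nice.

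Two ingredients are borrowed. The information in a row, one bit per variable and per clause, is that used by Samer and Szeider, who also combine rows in pairs at join nodes. Deleting leaves while preserving a global quantity is the classical method for acyclic database queries and sum-of-products problems [14, 11, 5]. Our contribution is the formulation by unions, which lets this method run directly on the incidence graph even though a clause may be spread over many bags.

Several other proofs of fixed-parameter tractability are known. Fischer, Makowsky, and Ravve [6] split formulas recursively. Lampis, Mengel, and Mitsou [8] rewrite the formula to obtain bounded primal treewidth; the primal graph links variables that share a clause. Capelli et al. [4] compile the formula into tree decision diagrams, relying on a minimization theory for these diagrams. Slivovsky and Szeider [12] add zeta and Möbius transforms to the dynamic programming algorithm and so improve the factor $4^k$ to $2^k$.

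The shortest route through earlier work that we know of uses the inclusion–exclusion reduction from #SAT to #2SAT with weights $\pm1$, found in Laakkonen, Meichanetzidis, and van de Wetering [7] and in Bannach et al. [1, 2]. Applied to every clause, it turns the incidence graph into the primal graph of a weighted formula, to which leaf deletion applies. A full proof along this route has three steps: prove the reduction, distribute the weighted formula over the bags, and justify leaf deletion. Our Lemmas 1 and 2 correspond to the last two steps, and the reduction and its weights disappear. That route also achieves the factor $2^k$, whereas we prove the bound of [9] and claim no improvement in running time.

## 2 Preliminaries

### 2.1 Tree-Decompositions

A *tree-decomposition* $(T,\chi)$ of a graph $G$ consists of a tree $T$ and a *bag* $\chi(t)\subseteq V(G)$ for each node $t$ of $T$, subject to the following conditions.

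1. Each vertex of $G$ lies in some bag.
2. The two ends of each edge of $G$ lie together in some bag.
3. A vertex that lies in the bags of two nodes lies in the bag of every node on the path between them.

Its *width* is the maximum bag size minus one, and the *treewidth* of $G$ is the least width of a tree-decomposition of $G$. Nice tree-decompositions are a special case, whose definition we do not need.

### 2.2 CNF Formulas and #SAT

A *literal* is a variable $x$ or its negation $\neg x$. A *clause* is a finite set of literals, and a *CNF formula* $F$ is a finite set of clauses. We write $var(F)$ for the set of variables occurring in $F$. An *assignment* $\alpha:X\to\{0,1\}$ makes the literal $x$ true if $\alpha(x)=1$, and the literal $\neg x$ true if $\alpha(x)=0$. It *satisfies* a clause if it makes one of its literals true. The problem #SAT is to compute the number $\#(F)$ of assignments on $var(F)$ that satisfy all clauses of $F$. We exclude the trivial case $var(F)=\emptyset$.

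### 2.3 Parameterization

The *incidence graph* $G^*(F)$ has vertex set $var(F)\cup F$, and each clause is adjacent to the variables occurring in it. Its treewidth is the *incidence treewidth* of $F$. A problem is *fixed-parameter tractable* if instances of size $s$ and parameter $k$ can be solved in time $f(k)\,s^{\mathcal{O}(1)}$ for a computable function $f$. As in [9], an addition or multiplication of integers counts as one step.

We use one external result, and only to find a decomposition when none is given. Bodlaender's algorithm [3] takes a graph $G$ and an integer $k$, and either returns a tree-decomposition of $G$ of width at most $k$ or correctly reports that there is none. Its running time is at most $f(k)$ times the size of $G$, for a computable function $f$.

## 3 The Fixed-Parameter Algorithm

Let $(T,\chi)$ be a tree-decomposition of $G^*(F)$. We work with sets whose elements are literals and clauses, treating each clause as a single symbol. Such a set is *consistent* if there is no variable $x$ for which both $x$ and $\neg x$ are elements of it.

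A *row* for a node $t$ is a set consisting of exactly one literal of each variable in $\chi(t)$, together with any number of the clauses in $\chi(t)$. There are $2^{|\chi(t)|}$ different rows for $t$. A *table* $M_t$ is a list of rows for $t$, in which repeated rows count as different entries.

Suppose that each node of a subtree $S$ of $T$ has a table, and let $F_S$ be the set of clauses in the bags of $S$. A *selection* on $S$ picks one entry from each of these tables. It is *good* if the union of the picked rows is consistent and contains every clause in $F_S$. The number of good selections is our invariant.

The *initial table* of a node $t$ has one entry for each assignment $\alpha$ to the variables in $\chi(t)$. This entry consists of the literals that $\alpha$ makes true and the clauses in $\chi(t)$ that $\alpha$ satisfies.

**Lemma 1** *With the initial tables, there are exactly $\#(F)$ good selections on $T$.*

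*Proof.* A selection amounts to a choice of an assignment $\alpha_t$ at each node $t$. Its union is consistent if and only if all $\alpha_t$ are restrictions of one assignment $\tau$ on $var(F)$. By Condition 1, this $\tau$ is unique and $F_T=F$.

It remains to see that the union then contains a clause $C$ if and only if $\tau$ satisfies $C$. If $C$ lies in the row picked at $t$, then $\alpha_t$ satisfies $C$, and so does $\tau$. Conversely, suppose that $\tau$ satisfies $C$ through a literal of the variable $x$. By Condition 2, some bag $\chi(t)$ contains both $x$ and $C$, and the row picked at $t$ contains $C$. □

We now define the table operation. Let $t$ be a leaf of $S$ with neighbor $p$, and put $P=\chi(t)\setminus\chi(p)$. For a set $U$ of literals and clauses, let $U-P$ be obtained from $U$ by deleting the clauses in $P$ and the literals of the variables in $P$.

> **Merging $t$ into $p$.** For each entry $R$ of $M_t$ and each entry $R'$ of $M_p$, form $U=R\cup R'$. If $U$ is consistent and contains every clause in $P$, append $U-P$ to a new list. Finally, replace $M_p$ by this list and delete $t$.

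Each appended set is a row for $p$, because it is consistent, includes $R'$, and involves only vertices in $\chi(p)$.

**Lemma 2** *Merging $t$ into $p$ preserves the number of good selections.*

*Proof.* Every path in $S$ from $t$ to another node contains $p$. By Condition 3, the vertices in $P$ therefore lie in no bag of $S-t$. All other vertices in $\chi(t)$ lie in $\chi(p)$, so $F_{S-t}=F_S\setminus P$.

Consider a selection on $S$. Let $U$ be the union of its rows at $t$ and $p$, and let $W$ be the union of its other rows. Since $W$ involves no vertex in $P$, the set $U\cup W$ agrees with $U$ on the variables and clauses in $P$, and with $(U-P)\cup W$ on all others. Moreover, subsets of a consistent set are consistent. Hence the selection is good if and only if

- (a) $U$ is consistent and contains every clause in $P$, and
- (b) $(U-P)\cup W$ is consistent and contains every clause in $F_S\setminus P$.

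The new table has exactly one entry for each pair of entries satisfying (a). Replacing the pair by this entry is thus a bijection from the selections on $S$ that satisfy (a) to the selections on $S-t$. Condition (b) says that the resulting selection is good. □

**Theorem 1** *Let $F$ be a CNF formula with maximum clause size $l$. From any tree-decomposition of $G^*(F)$ with width $k$ and $N$ nodes, $\#(F)$ can be computed in time $\mathcal{O}(4^k\,k\,l\,N)$ with unit-cost arithmetic. Hence #SAT is fixed-parameter tractable with parameter incidence treewidth.*

*Proof.* Attach a new root with an empty bag to any node, and set up the initial tables. Merge the $N$ original nodes into their parents, children first. Only the root remains. Its bag contains no clause and all its rows are empty, so each entry of its table is a good selection. By Lemmas 1 and 2, this table has exactly $\#(F)$ entries.

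For the running time, note that $k,l\ge1$, since $G^*(F)$ has an edge. Encode a row by one bit for each vertex of its bag, and store a table as an array of at most $2^{k+1}$ multiplicities.

An initial table is built by evaluating at most $(k+1)\,l$ literals under at most $2^{k+1}$ assignments. Each evaluation takes time $\mathcal{O}(k)$, which gives $\mathcal{O}(2^k k^2\,l)\subseteq\mathcal{O}(4^k\,k\,l)$ per node.

For a merge, we first match the positions of the two bags in time $\mathcal{O}(k^2)$. We then run through the at most $4^{k+1}$ pairs of rows $R,R'$. If a pair passes the test, we add the product of its two multiplicities to the new multiplicity of $(R\cup R')-P$. This takes time $\mathcal{O}(k)$ per pair. The total time is therefore $\mathcal{O}(4^k\,k\,l\,N)$.

If we are given only $F$ and a bound $k$ on its incidence treewidth, Bodlaender's algorithm supplies the decomposition, and its running time also bounds $N$. This proves fixed-parameter tractability. That conclusion holds for bit complexity as well: multiplicities are only added and multiplied, and $\#(F)\le 2^n$ for $n=|var(F)|$, so we may compute them modulo $2^{n+1}$. □
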